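# Necessary and sufficient conditions on the optimal path for the worst-case convergence of a diagonal hybrid projection-proximal point algorithm

Claude

*Autonomous unpublished manuscript*

Convergence theorems for proximal algorithms coupled with an approximation scheme often assume that the minimizers of the approximate problems describe a path of finite length. We determine how much of this assumption is needed. In a Hilbert space of dimension at least two, we prescribe the path together with lower and upper quadratic growth constants, and take the worst case over all convex objectives compatible with these data. For each slow parametrization, we compute the worst asymptotic distance between the iterates and the path, up to dimension-free constants. For a continuous path and a lower semicontinuous condition number $\kappa(\varepsilon)$, this distance vanishes for all monotone slow parametrizations if and only if the path lies within $o(\kappa(\varepsilon)^{-1/2})$ of a map of bounded variation. In particular, finite length is then necessary when no smoothness is assumed. If only a bounded sequence of minimizers is prescribed, the iterates are always bounded if and only if that sequence has finite length up to a square-summable perturbation. For maximal monotone operators, $\kappa^{-1/2}$ must be replaced by $\kappa^{-1}$.

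Key words: optimal path; diagonal iteration; proximal point; hybrid method; slow parametrization; tracking error

MSC Subject Classification: Primary: 90C25, 65K05; Secondary: 47H05, 90C31

---

**1. Introduction** Let $H$ be a real Hilbert space with $\dim H\ge 2$. We write $\Gamma_0(H)$ for the closed proper convex functions on $H$, and $\partial_\delta f(x)$ for the set of $g\in H$ such that $f(x)+\langle g,\cdot-x\rangle\le f+\delta$. The length $\sum\|u^{k+1}-u^k\|$ of a finite or infinite sequence $u$ is denoted by $\operatorname{Var}(u)$.

Given functions $f_k\in\Gamma_0(H)$ and steps $\lambda_k>0$, Alvarez, Carrasco and Pichard [1] studied the following diagonal version of the hybrid method of Solodov and Svaiter [17].

- **Proximal step.** Find $z^k,g^k\in H$ such that
$$g^k\in\rho_k\,\partial_{\delta_k}f_k(y^k),\qquad y^k=x^k+(z^k-x^k)/\rho_k, \tag{1}$$
$$\|\lambda_kg^k+z^k-x^k\|^2\le\sigma^2\big(\|z^k-x^k\|^2+\lambda_k^2\|g^k\|^2\big). \tag{2}$$
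- **Projection step.** With the convention $\beta_k=\lambda_k$ when $g^k=0$, put
$$x^{k+1}=x^k-\beta_kg^k,\qquad \beta_k=\langle g^k,x^k-z^k\rangle/\|g^k\|^2. \tag{3}$$

A *run* is a sequence generated by (1)-(3) with parameters satisfying
$$0\le\sigma<1,\qquad 0<R_1\le\rho_k\le R_2<2,\qquad \delta_k\ge0,\qquad \sum\lambda_k\delta_k<\infty. \tag{4}$$
The *exact run* has $\sigma=0$, $\delta_k=0$ and $\rho_k=1$, so that $x^{k+1}=(I+\lambda_k\partial f_k)^{-1}x^k$.

Typically $f_k=f(\cdot,\varepsilon_k)$ comes from a penalty, barrier or viscosity scheme, and $f(\cdot,\varepsilon)$ has a minimizer $x(\varepsilon)$. Proposition 4.1 and Theorems 4.1, 4.2, 5.1 and 5.2 of [1] all assume that this optimal path has finite length. The assumption goes back to Attouch and Cominetti [3] and Cominetti [6]. It can fail for Tikhonov paths and for central paths [3, 5, 8]. We ask whether it is needed: *which optimal paths guarantee convergence, whatever objectives produce them?*

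To make the question precise, we fix the steps $\lambda_k$, points $p^k\in H$, and numbers $\omega_k\in[0,\infty)$ and $L_k\in(0,\infty]$ with $\omega_k\le L_k$. We call $(f_k)$ *admissible* if $p^k\in\operatorname{Argmin}f_k$ and
$$\frac{\omega_k}{2}\|x-p^k\|^2\le f_k(x)-f_k(p^k)\le\frac{L_k}{2}\|x-p^k\|^2\qquad\text{for all }x\in H. \tag{5}$$
The upper bound is void when $L_k=\infty$, which is the nonsmooth setting of [1]. The *admissible quadratics* are the functions $\frac12\langle Q_k(x-p^k),x-p^k\rangle$, where $Q_k$ is bounded and self-adjoint with spectrum in $[\omega_k,L_k]$. The parametrization is *slow* if $\sum\lambda_k\omega_k=\infty$.

Under slow parametrization, Theorem 3.1 shows that the worst value of $\limsup\|x^k-p^k\|$ is equivalent to an explicit quantity, which measures how well $(p^k)$ can be approximated by short sequences. Theorem 3.2 characterizes boundedness in the absence of strong convexity. Theorem 4.1 treats all monotone slow parametrizations of a continuous path at once. With $\kappa=L/\omega$ lower semicontinuous, the exact condition is finite length up to an error $o(\kappa^{-1/2})$. The upper bounds hold for all runs, and the lower bounds use only exact runs on quadratics. These are worst-case statements: a particular scheme may converge for reasons that its path and growth constants do not reveal.

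The closest earlier results are sufficient conditions. They require either finite length or a speed that is negligible with respect to the modulus of convexity; see [1, 3, 6] and, for a later general treatment of evolution equations, [2]. In time-varying optimization, errors are likewise bounded through the speed or the length of the path [10, 15], and lower bounds are known for the worst path of a given speed [12]. We know of no earlier matching lower bound for each individual path.

Several ingredients are borrowed. Comparison with a short auxiliary trajectory is used in [4] and in the theory of dynamic regret [19, 20]. The cancellation that turns a displacement into its square also underlies the extragradient estimate of [18]. A factor $\sqrt\kappa$ appears in the related problem of locating the minimizer of a sum [9]. Our measure of the path is a variant of the total variation denoising functional [14]. Finally, turning a vector through many small contractions at little cost in norm is a familiar device for products of projections [11]. The main new step is Lemma 3.1, which converts a dual certificate for the denoising problem into a sequence of Hessians.

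Section 2 contains the one-step estimates, and §3 the results for a fixed parametrization. Parametric schemes are treated in §4 and monotone operators in §5.

**2. Preliminaries** For a run, put $s^k=x^k-x^{k+1}$, $\gamma^k=g^k/\rho_k$ and $\tau_k=\rho_k\beta_k$, so that $s^k=\tau_k\gamma^k$. The first lemma restates what we need from [1, Lemmas 2.2 and 2.3].

LEMMA 2.1 *There is $M\ge1$, depending only on $\sigma,R_1,R_2$, such that $\lambda_k/M\le\tau_k\le M\lambda_k$, $\|x^k-y^k\|\le M\|s^k\|$, and*
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2\langle s^k,y^k-u\rangle-\|s^k\|^2/M\qquad\text{for all }u\in H. \tag{6}$$

PROOF. We omit the index $k$. With $\nu=(1-\sigma^2)/2$, condition (2) reads
$$\lambda\langle g,x-z\rangle\ge\nu\big(\lambda^2\|g\|^2+\|x-z\|^2\big).$$
If $g=0$, then $z=y=x$ and the claims are clear. Otherwise we obtain $\beta\ge\nu\lambda$ and $\|x-z\|\le\lambda\|g\|/\nu$. Hence $\beta\le\lambda/\nu$ and $\|x-y\|\le\|s\|/(\nu^2R_1)$. Moreover $\langle s,x-y\rangle=\|s\|^2/\rho$, which gives
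$$\|x-s-u\|^2=\|x-u\|^2-2\langle s,y-u\rangle-(2/\rho-1)\|s\|^2. \qquad\square$$

From now on we write
$$a_k=\min\{1,\lambda_k\omega_k\},\qquad w_k=\min\{1,\lambda_kL_k\},\qquad c=1/(8M^3).$$
Thus $a_k\le w_k$. The next estimate shows that moving the reference point away from $p^k$ costs only the square of the displacement, even for nonsmooth data.

LEMMA 2.2 *For every run on an admissible sequence and every $u\in H$,*
$$\|x^{k+1}-u\|^2+\frac{\|s^k\|^2}{2M}+\frac{2\lambda_k}{M}\big[f_k(y^k)-f_k(p^k)\big]\le\|x^k-u\|^2+2M\big(w_k\|p^k-u\|^2+\lambda_k\delta_k\big), \tag{7}$$
$$\|x^{k+1}-u\|^2\le(1-ca_k)\|x^k-u\|^2+3M\big(w_k\|p^k-u\|^2+\lambda_k\delta_k\big). \tag{8}$$

PROOF. Test the inclusion $\gamma\in\partial_\delta f(y)$ at the point $p+\gamma/L$, where $1/\infty=0$. By (5),
$$\langle\gamma,y-p\rangle\ge f(y)-f(p)+\|\gamma\|^2/(2L)-\delta.$$
Multiply by $2\tau$ and insert the result in (6). Since $1/M+1/(\tau L)\ge1/(Mw)$, we find
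$$\|x^{k+1}-u\|^2\le\|x-u\|^2-\frac{2\lambda}{M}[f(y)-f(p)]-\frac{\|s\|^2}{Mw}+2\|s\|\|p-u\|+2M\lambda\delta.$$
Now (7) follows from $w\le1$ and $2\|s\|\|p-u\|\le\|s\|^2/(2Mw)+2Mw\|p-u\|^2$. Furthermore, $\|x-y\|\le M\|s\|$ yields
$$\frac{\|s\|^2}{2M}+\frac{\lambda\omega}{M}\|y-p\|^2\ge2ca\|x-p\|^2\ge ca\|x-u\|^2-2ca\|p-u\|^2. \tag{9}$$
Together with (5), (7) and $2ca\le Mw$, this proves (8). □

LEMMA 2.3 *Let nonnegative numbers satisfy $\varphi_{k+1}\le(r_k^2\varphi_k^2+e_k^2)^{1/2}+\zeta_k$ and $r_k\le1$ for $m\le k<n$. Then*
$$\varphi_n\le r_m\cdots r_{n-1}\varphi_m+\Big(\sum_{k=m}^{n-1}e_k^2\Big)^{1/2}+\sum_{k=m}^{n-1}\zeta_k.$$

PROOF. Use induction and the inequality $(r^2(A+B)^2+e^2)^{1/2}\le rA+(B^2+e^2)^{1/2}$, valid for $A,B\ge0$ and $0\le r\le1$. □

**3. General results for a fixed parametrization** For integers $m<n$, define
$$N(m,n)=\inf_{u^m,\dots,u^n\in H}\Big\{\operatorname{Var}(u)+\max_{m\le k\le n}\|p^k-u^k\|+\Big(\sum_{k=m}^nw_k\|p^k-u^k\|^2\Big)^{1/2}\Big\}. \tag{10}$$
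Under slow parametrization we divide the indices into blocks. Let $m_0=0$, and let $m_{j+1}$ be the least $n>m_j$ such that $\sum_{k=m_j}^{n-1}\lambda_k\omega_k\ge1$. Then
$$1\le\sum_{k=m_j}^{m_{j+1}-1}a_k\le2. \tag{11}$$
We set $N_\infty=\limsup_jN(m_j,m_{j+1})\in[0,\infty]$.

THEOREM 3.1 *Assume that $\sum\lambda_k\omega_k=\infty$.*

*(i) Every run on an admissible sequence satisfies $\limsup_k\|x^k-p^k\|\le C_0N_\infty$, where $C_0$ depends only on $\sigma,R_1,R_2$.*

*(ii) For every $x^0$, there are admissible quadratics whose exact run satisfies $\limsup_k\|x^k-p^k\|\ge c_0N_\infty$, where $c_0>0$ is an absolute constant.*

*In particular, if $p^k\to x^*$, then all runs on all admissible sequences converge strongly to $x^*$ if and only if $N_\infty=0$.*

We prepare the proof of (ii) with a statement about linear recursions. Let $J=\{m,\dots,l\}$ and $d_k\in[0,1/2]$ for $k\in J$. Given $q\in H^J$ and self-adjoint operators $0\preceq S_k\preceq d_kI$, consider
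$$Y^m=0,\qquad Y^{k+1}=(I-S_k)Y^k+S_kq^k. \tag{12}$$
Let $\mathcal R(q)$ be the supremum of $\|Y^{l+1}\|$ over all choices of $(S_k)$, and put
$$\mathcal K(q)=\inf_{q=u+v+t}\Big\{\operatorname{Var}(u)+\Big(\sum_Jd_k\|v^k\|^2\Big)^{1/2}+\sum_Jd_k\|t^k\|\Big\}. \tag{13}$$

LEMMA 3.1 *For every $q\in H^J$, we have $\mathcal K(q)\le2\sqrt{14}\,\mathcal R(q)$.*

PROOF. *Step 1: freeing one direction.* Both $\mathcal K$ and $\mathcal R$ are seminorms. If $U$ is an orthogonal operator, replacing $S_k$ by $US_kU^{-1}$ shows that $\mathcal R(Uq)=\mathcal R(q)$. An orthogonal projection $\Pi$ is the average of $I$ and the orthogonal operator $2\Pi-I$. Therefore $\mathcal R(\Pi q)\le\mathcal R(q)$.

Split $q$ into its components along a line and along the orthogonal hyperplane. As $\dim H\ge2$, each component is orthogonal to some unit vector. It thus suffices to prove $\mathcal K(q)\le\sqrt{14}\,\mathcal R(q)$ when there is a unit vector $\mathbf e$ orthogonal to $V=\operatorname{span}\{q^k\}$.

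*Step 2: a dual certificate.* By the Hahn-Banach theorem, there are $\eta^k\in V$ such that
$$\sum_J\langle\eta^k,\tilde q^k\rangle\le\mathcal K(\tilde q)\quad\text{for all }\tilde q\in V^J,\qquad\sum_J\langle\eta^k,q^k\rangle=\mathcal K(q).$$
Put $\xi^k=\sum_{m\le i<k}\eta^i$. We use three test sequences, placed respectively in the components $t$, $v$ and $u$ of (13):

- the sequence equal to $\eta^k$ at the index $k$ and to $0$ elsewhere;
- the sequence $(\eta^k/d_k)$, taken to be $0$ where $d_k=0$;
- the sequence equal to $\xi^k$ at the indices $i<k$ and to $0$ elsewhere.

They give
$$\|\eta^k\|\le d_k,\qquad\sum_Jb_k\le1,\qquad\|\xi^k\|\le1, \tag{14}$$
where $b_k=\|\eta^k\|^2/d_k$, with $b_k=0$ if $d_k=0$. Note that $b_k\le\|\eta^k\|$.

*Step 3: the operators.* For $m\le k\le l+1$, define
$$\theta^k=\xi^k+h_k\mathbf e,\qquad h_k=\Big(10+4\sum_{m\le i<k}b_i-\|\xi^k\|^2\Big)^{1/2}\ge3.$$
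We have $|h_{k+1}^2-h_k^2|\le4b_k+2\|\eta^k\|\le6\|\eta^k\|$, hence $|h_{k+1}-h_k|\le\|\eta^k\|$. With $\Delta^k=\theta^{k+1}-\theta^k$, it follows that
$$\|\Delta^k\|^2\le2\|\eta^k\|^2,\qquad\|\theta^{k+1}\|^2-\|\theta^k\|^2=4b_k,\qquad10\le\|\theta^k\|^2\le14. \tag{15}$$
In particular, $\langle\Delta^k,\theta^{k+1}\rangle=2b_k+\|\Delta^k\|^2/2\ge2b_k$. Set $S_k=0$ if $\eta^k=0$, and otherwise
$$S_k=\frac{\langle\Delta^k,\cdot\rangle}{\langle\Delta^k,\theta^{k+1}\rangle}\,\Delta^k.$$
The latter operator is self-adjoint and positive semidefinite, with norm at most $2\|\eta^k\|^2/(2b_k)=d_k$. In both cases $S_k\theta^{k+1}=\Delta^k$. Since $q^k\perp\mathbf e$, recursion (12) gives
$$\langle\theta^{k+1},Y^{k+1}\rangle=\langle\theta^k,Y^k\rangle+\langle\eta^k,q^k\rangle. \tag{16}$$
Summing, we obtain $\mathcal K(q)=\langle\theta^{l+1},Y^{l+1}\rangle\le\sqrt{14}\,\mathcal R(q)$. □

PROPOSITION 3.1 *There is an absolute constant $c_0>0$ with the following property. Let $m<n$ satisfy $\sum_{k=m}^{n-2}\lambda_k\omega_k\le1$, and let $x^m\in H$. Then there are admissible quadratics $f_m,\dots,f_{n-1}$ whose exact run from $x^m$ satisfies*
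$$\max_{m\le k\le n}\|x^k-p^k\|\ge c_0N(m,n).$$

PROOF. The exact step is $x^{k+1}=p^k+(I+\lambda_kQ_k)^{-1}(x^k-p^k)$. Let $D$ be the supremum of $\max_{m\le k\le n}\|x^k-p^k\|$ over all admissible choices of $(Q_k)$. It is finite because $\|x^{k+1}-p^k\|\le\|x^k-p^k\|$. It suffices to show that $N(m,n)\le CD$, where $C$ denotes absolute constants in this proof. After a translation, we may assume that $x^m=0$.

For the choice $Q_k=\omega_kI$ we have $\|x^{k+1}-x^k\|\le a_kD$, hence $\|x^k\|\le2D$. Consequently,
$$\|p^k\|\le3D\qquad(m\le k\le n).$$
If $D=0$ or $n=m+1$, we conclude by taking $u=p$ in (10). Otherwise let $J=\{m,\dots,n-2\}$, on which $a_k=\lambda_k\omega_k$. Put
$$d_k=\frac{w_k-a_k}{2},\qquad\pi_k=\prod_{i=m}^{k-1}(1+a_i),\qquad q^k=\pi_kp^k.$$
We have $1\le\pi_k\le3$ for $m\le k\le n-1$, so $\|q^k\|\le9D$.

Given $0\preceq S_k\preceq d_kI$ for $k\in J$, define $Q_k$ by
$$I+\lambda_kQ_k=(1+a_k)(I-S_k)^{-1}.$$
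Since $d_k(1+w_k)\le w_k-a_k$, the spectrum of $\lambda_kQ_k$ lies in $[a_k,w_k]$, so $Q_k$ is admissible. The corresponding exact run satisfies $\|x^{n-1}\|\le4D$ and
$$\pi_{k+1}x^{k+1}=(I-S_k)\pi_kx^k+S_kq^k+(\pi_{k+1}-\pi_k)p^k.$$
Comparing with (12) and using $\|I-S_k\|\le1$, we get $\|\pi_{n-1}x^{n-1}-Y^{n-1}\|\le6D$. Thus $\mathcal R(q)\le18D$. By Lemma 3.1, there is a decomposition $q=u+v+t$ whose cost in (13) is at most $CD$.

Let $\bar u^k$ be the projection of $u^k$ onto the closed ball of radius $9D$ about $0$. Set $\hat u^k=\bar u^k/\pi_k$ for $k\in J$, and $\hat u^k=p^k$ for $k=n-1,n$. The projection is nonexpansive and $1/\pi_k$ is monotone, so $\operatorname{Var}(\hat u)\le\operatorname{Var}(u)+CD\le CD$. For $k\in J$,
$$\|p^k-\hat u^k\|\le\|q^k-\bar u^k\|\le\min\{18D,\ \|v^k\|+\|t^k\|\}. \tag{17}$$
Hence $\|p^k-\hat u^k\|^2\le2\|v^k\|^2+36D\|t^k\|$. As $w_k=a_k+2d_k$ and $\sum_Ja_k\le1$,
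$$\sum_{k=m}^nw_k\|p^k-\hat u^k\|^2\le(18D)^2+4\sum_Jd_k\|v^k\|^2+72D\sum_Jd_k\|t^k\|\le CD^2.$$
Using $\hat u$ in (10), we obtain $N(m,n)\le CD$. □

PROOF OF THEOREM 3.1. (i) Fix $j$ and a sequence $u$ indexed by $\{m_j,\dots,m_{j+1}\}$. By (8), Lemma 2.3 applies to $\varphi_k=\|x^k-u^k\|$ with
$$r_k^2=1-ca_k,\qquad e_k^2=3M\big(w_k\|p^k-u^k\|^2+\lambda_k\delta_k\big),\qquad\zeta_k=\|u^{k+1}-u^k\|.$$
The numbers $\psi_k=\|x^k-p^k\|$ differ from $\varphi_k$ by at most $\max_i\|p^i-u^i\|$. Taking the infimum over $u$, we find for $m_j\le k\le m_{j+1}$ that
$$\psi_k\le r_{m_j}\cdots r_{k-1}\psi_{m_j}+2\sqrt M\Big[N(m_j,m_{j+1})+\Big(\sum_{i\ge m_j}\lambda_i\delta_i\Big)^{1/2}\Big].$$
For $k=m_{j+1}$, the product is at most $\exp(-c/2)$ by (11). It follows that
$$\limsup_j\psi_{m_j}\le\frac{2\sqrt M\,N_\infty}{1-\exp(-c/2)}.$$
The same estimate then bounds $\psi_k$ inside the blocks, which proves (i).

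(ii) Apply Proposition 3.1 successively with $(m,n)=(m_j,m_{j+1})$, each time starting from the last iterate constructed. □

Without strong convexity, the same tools characterize boundedness.

THEOREM 3.2 *Assume that $\omega_k=0$ for all $k$ and that $(p^k)$ is bounded. The following are equivalent.*

*(a) There is a sequence $u$ with $\operatorname{Var}(u)<\infty$ and $\sum w_k\|p^k-u^k\|^2<\infty$.*

*(b) Every run on every admissible sequence is bounded.*

*(c) For some $x^0$, the exact run from $x^0$ is bounded for every choice of admissible quadratics.*

*Under (a), let $u^\infty=\lim u^k$. Then, for every run on an admissible sequence, $\|x^k-u^\infty\|$ converges and*
$$\sum\|x^{k+1}-x^k\|^2<\infty,\qquad\sum\lambda_k\big[f_k(y^k)-\min f_k\big]<\infty. \tag{18}$$

PROOF. Assume (a). By (8) and Lemma 2.3, $\varphi_k=\|x^k-u^k\|$ is bounded, which gives (b). Boundedness also gives a constant $C$ such that $\varphi_{k+1}^2\le\|x^{k+1}-u^k\|^2+C\|u^{k+1}-u^k\|$. By (7), the quantity
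$$\varphi_{k+1}^2-\varphi_k^2+\frac{\|s^k\|^2}{2M}+\frac{2\lambda_k}{M}\big[f_k(y^k)-\min f_k\big]$$
is then bounded above by a summable sequence. This proves (18) and the convergence of $\varphi_k$.

Clearly (b) implies (c). Suppose that (a) fails. Then $\sup_nN(m,n)=\infty$ for every $m$. Indeed, otherwise a diagonal subsequence of almost optimal sequences in (10) would converge weakly at each index $k\ge m$, and weak lower semicontinuity of the norm would give (a). We can therefore apply Proposition 3.1 on consecutive intervals along which $N\to\infty$. As $(p^k)$ is bounded, the resulting exact run is unbounded, whatever $x^0$ is. So (c) fails. □

REMARK 3.1 The choice $u=p$ recovers the classical criteria: $N_\infty=0$ if $\operatorname{Var}(p)<\infty$ or if $\|p^{k+1}-p^k\|=o(a_k)$. The choice $u\equiv x^*$ shows that $N_\infty=0$ whenever $p^k\to x^*$ and $w_k\|p^k-x^*\|^2=o(a_k)$. This second criterion places no condition on the increments of the path.

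REMARK 3.2 The assumption $\dim H\ge2$ is used only for the lower bounds, and it cannot be removed. On the real line, an exact step places $x^{k+1}$ between $x^k$ and $p^k$, so every bounded path gives bounded exact runs.

EXAMPLE 3.1 *A critical rate.* Take $\lambda_k=1$, $\omega_k=1/(k+1)$ and $L_k=\infty$. By Remark 3.1, the rate $\|p^k-x^*\|=o(k^{-1/2})$ guarantees convergence. The rate $O(k^{-1/2})$ does not.

To see this, let $p^k=(-1)^k(k+1)^{-1/2}\mathbf e$ with $\|\mathbf e\|=1$, and put $\ell_j=m_{j+1}-m_j$. The length of $p$ on $\{m_j,\dots,m_{j+1}\}$ is at least $2\ell_j(m_{j+1}+1)^{-1/2}$. By the triangle and Cauchy-Schwarz inequalities, it is at most $2(\ell_j+1)^{1/2}N(m_j,m_{j+1})$. Since $m_{j+1}/m_j\to\exp(1)$, we get $N_\infty>0$. □

EXAMPLE 3.2 *Viscosity method.* Let $f_k=f+\varepsilon_kh$, where $f\in\Gamma_0(H)$ has a minimizer and $h$ is finite, continuous and $1$-strongly convex. Take $\omega_k=\varepsilon_k$ and $L_k=\infty$. Assume that $\sum\lambda_k\varepsilon_k=\infty$ and $1\le\varepsilon_k/\varepsilon_{k+1}\le1+Ca_k$, as happens for $\lambda_k=1$ and $\varepsilon_k=1/(k+1)$. Adding the growth inequalities of $f_k$ and $f_{k+1}$ gives
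$$\tfrac12(\varepsilon_k+\varepsilon_{k+1})\|p^{k+1}-p^k\|^2\le(\varepsilon_k-\varepsilon_{k+1})\big[h(p^{k+1})-h(p^k)\big].$$
Thus $h(p^k)$ is nondecreasing and $\|p^{k+1}-p^k\|^2\le Ca_k[h(p^{k+1})-h(p^k)]$. Moreover, $h(p^k)\le\min_{\operatorname{Argmin}f}h$. By the Cauchy-Schwarz inequality and (11), the length of $p$ on the $j$th block tends to $0$. Hence $\|x^k-p^k\|\to0$ for every run, even if the path has infinite length. For the Tikhonov flow, convergence without finite length is known from arguments specific to that scheme [7]. □

**4. Parametric approximation schemes**

**4.1 Fast and slow parametrization along a given sequence** Take $L_k=\infty$, so that $w_k=1$. Condition (a) of Theorem 3.2 becomes
$$p=u+v,\qquad\operatorname{Var}(u)<\infty,\qquad\sum\|v^k\|^2<\infty. \tag{19}$$
It implies that $p^k$ converges to a point $x^*$. We show that (19) can replace both the finite length of the path and the monotonicity of $(\varepsilon_k)$ in [1, Theorems 4.1(iii) and 4.2].

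COROLLARY 4.1 *Let $p^k\in\operatorname{Argmin}f_k$ satisfy (19), and let $(x^k)$ be a run.*

*(i) Suppose that for each bounded set $K$ there are $\omega_k^K\ge0$ such that $\sum\lambda_k\omega_k^K=\infty$ and $f_k-\min f_k\ge\omega_k^K\|\cdot-p^k\|^2$ on $K$. Then $x^k\to x^*$ strongly.*

*(ii) Suppose that $\inf\lambda_k>0$. Let $\bar f\in\Gamma_0(H)$ satisfy $x^*\in\operatorname{Argmin}\bar f$, $\min f_k\to\min\bar f$, and $\bar f(y)\le\liminf_jf_{k_j}(\tilde y^j)$ whenever $k_j\to\infty$ and $\tilde y^j\rightharpoonup y$. Suppose also that for each $\bar x\in\operatorname{Argmin}\bar f$ there is $\eta>0$ such that*
$$\sum\lambda_k\big[f_k(p^k+\eta(\bar x-x^*))-\min f_k\big]<\infty.$$
*Then $(x^k)$ converges weakly to a minimizer of $\bar f$.*

PROOF. By Theorem 3.2, $\|x^k-x^*\|$ converges and (18) holds. By Lemma 2.1, $y^k-x^k\to0$.

(i) Take $K$ containing all the $y^k$. Then (18) gives $\liminf\|y^k-p^k\|=0$, so the limit of $\|x^k-x^*\|$ is $0$.

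(ii) Put $q^k=p^k+\eta(\bar x-x^*)$, $\vartheta_k=f_k(q^k)-\min f_k$ and $\tilde f_k=\max\{f_k,f_k(q^k)\}$. Since $f_k\le\tilde f_k\le f_k+\vartheta_k$, the sequence $(x^k)$ is also a run for $(\tilde f_k)$, with $\delta_k+\vartheta_k$ in place of $\delta_k$. The points $q^k$ minimize $\tilde f_k$ and satisfy (19). By Theorem 3.2, $\|x^k-x^*-\eta(\bar x-x^*)\|$ converges. Expanding the square shows that $\langle x^k,\bar x-x^*\rangle$ converges, and therefore so does $\|x^k-\bar x\|$.

By (18), $f_k(y^k)\to\min\bar f$, so every weak cluster point of $(x^k)$ minimizes $\bar f$. These two properties imply weak convergence by Opial's lemma [13]. □

EXAMPLE 4.1 *Nonmonotone penalty parameters.* Suppose that $x(\cdot)$ is Lipschitz continuous on $(0,\varepsilon_0]$, as in the linear programming examples of [1, Example 4.1]. Then (19) holds for $p^k=x(\varepsilon_k)$ whenever $(\varepsilon_k)\subset(0,\varepsilon_0]$ differs from a nonincreasing sequence in $(0,\varepsilon_0]$ by a square-summable one. This allows, for instance, arbitrary choices $\varepsilon_k\in[1/k,2/k]$ for large $k$. □

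**4.2 The exact condition for all slow parametrizations** Fix a continuous map $x:(0,\varepsilon_0]\to H$ and functions $\omega(\varepsilon)\in(0,\infty)$ and $L(\varepsilon)\in[\omega(\varepsilon),\infty]$. A scheme $f(\cdot,\varepsilon)\in\Gamma_0(H)$ is *admissible* if it is minimized at $x(\varepsilon)$ and satisfies (5) with the data $x(\varepsilon),\omega(\varepsilon),L(\varepsilon)$. A *monotone slow parametrization* consists of a nonincreasing sequence $\varepsilon_k\to0$ and steps $\lambda_k>0$ with $\sum\lambda_k\omega(\varepsilon_k)=\infty$.

THEOREM 4.1 *Assume that $\kappa=L/\omega:(0,\varepsilon_0]\to[1,\infty]$ is lower semicontinuous. The following are equivalent.*

*(a) On some interval $(0,\bar\varepsilon]$ there are a map $u$ of bounded variation and a real function $\vartheta$, with $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$, such that*
$$\|x(\varepsilon)-u(\varepsilon)\|\le\vartheta(\varepsilon)\,\kappa(\varepsilon)^{-1/2}. \tag{20}$$

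*(b) For every admissible scheme and every monotone slow parametrization, every run satisfies $\|x^k-x(\varepsilon_k)\|\to0$.*

*(c) Statement (b) holds for exact runs on admissible quadratic schemes.*

*When these conditions hold, $x^*=\lim_{\varepsilon\to0}x(\varepsilon)$ exists and the runs in (b) converge strongly to it.*

PROOF. Assume (a). Then $u$ has a limit at $0$, and so does $x(\cdot)$ because $\kappa\ge1$. Put $p^k=x(\varepsilon_k)$ and, for large $k$, $u^k=u(\varepsilon_k)$. The sequence $(u^k)$ has finite length and $p^k-u^k\to0$. Moreover,
$$w_k\|p^k-u^k\|^2\le\vartheta(\varepsilon_k)^2a_k.$$
Indeed, $w_k\le\kappa(\varepsilon_k)a_k$ when $\kappa(\varepsilon_k)$ is finite, and $p^k=u^k$ otherwise. By (11), $N_\infty=0$, and Theorem 3.1(i) gives (b). Clearly (b) implies (c). We now assume (c) and fix $\chi>0$.

*Step 1: a uniform bound.* Call *finite schedule* a strictly decreasing list of at least two parameters, together with positive steps such that $\sum\lambda_k\omega(\varepsilon_k)=1$. Formula (10) assigns a value $N$ to each finite schedule. We claim that there is $\bar\varepsilon>0$ such that $N<\chi$ for all finite schedules in $(0,\bar\varepsilon]$.

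If not, we can concatenate finite schedules with $N\ge\chi$ into a strictly decreasing slow parametrization. They occupy exactly the blocks $\{m_j,\dots,m_{j+1}-1\}$, so $N_\infty\ge\chi$. Use the quadratics of Theorem 3.1(ii) at the parameters $\varepsilon_k$, and the Hessian $\omega(\varepsilon)I$ at all other parameters. The resulting scheme contradicts (c).

*Step 2: an averaged estimate.* Take $\bar\varepsilon\ge\hat\varepsilon_1>\dots>\hat\varepsilon_r>0$ and write $X_i=x(\hat\varepsilon_i)$. Choose finite numbers $0<\kappa_i<\kappa(\hat\varepsilon_i)$, positive numbers $\mu_i$ with sum $1$, and an integer $\ell\ge\max\{2,\kappa_1,\dots,\kappa_r\}$.

Replace each $\hat\varepsilon_i$ by a cluster of $\ell$ distinct, slightly smaller parameters. We take them so close to $\hat\varepsilon_i$ that the clusters keep their order, and that $\kappa>\kappa_i$ and $\|x(\cdot)-X_i\|\le\chi/(2r)$ on the $i$th cluster. Assign the step $\mu_i/(\ell\omega(\varepsilon))$ to each parameter $\varepsilon$ of that cluster. This defines a finite schedule, with $w_k\ge\mu_i\kappa_i/\ell$ on the $i$th cluster.

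By Step 1, some sequence $(u^k)$ has cost less than $\chi$ in (10). Let $k_i$ minimize $\|p^k-u^k\|$ over the $i$th cluster, and put $U_i=u^{k_i}+X_i-p^{k_i}$. Then
$$\operatorname{Var}(U)\le2\chi,\qquad\sum_i\mu_i\kappa_i\|X_i-U_i\|^2\le\chi^2. \tag{21}$$
Both inequalities persist if we project the $U_i$ onto $Z=\operatorname{conv}\{X_1,\dots,X_r\}$.

*Step 3: a pointwise estimate.* The set $\mathcal U=\{U\in Z^r:\operatorname{Var}(U)\le2\chi\}$ is compact and convex. The sum in (21) is continuous, convex in $U$ and linear in $\mu$. Its minimum over $\mathcal U$ is at most $\chi^2$ for positive $\mu$, hence on the whole simplex by continuity. The minimax theorem [16] allows us to exchange this minimum with the maximum over $\mu$. It gives $U\in\mathcal U$ with $\kappa_i\|X_i-U_i\|^2\le\chi^2$ for all $i$. Letting $\kappa_i\uparrow\kappa(\hat\varepsilon_i)$, we obtain $U\in\mathcal U$ such that
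$$\|X_i-U_i\|\le\chi\,\kappa(\hat\varepsilon_i)^{-1/2}\qquad(1\le i\le r).$$

Consider the product, over $\varepsilon\in(0,\bar\varepsilon]$, of the closed balls with center $x(\varepsilon)$ and radius $\chi\kappa(\varepsilon)^{-1/2}$. It is compact for the product of the weak topologies. For each finite set of parameters, the elements whose length along that set is at most $2\chi$ form a nonempty closed subset. These subsets decrease as the finite set grows, so they have a common element. This element is a map on $(0,\bar\varepsilon]$ with variation at most $2\chi$ that stays within $\chi\kappa^{-1/2}$ of $x(\cdot)$.

*Step 4: gluing.* Apply Steps 1-3 with $\chi=2^{-j}$, $j\ge1$. We obtain maps $u_j$ on intervals $(0,\bar\varepsilon_j]$, and we may assume that $\bar\varepsilon_j$ decreases strictly to $0$. On $(\bar\varepsilon_{j+1},\bar\varepsilon_j]$, put $u=u_j$ and $\vartheta=2^{-j}$. Then (20) holds. As $\kappa\ge1$, we have $\|u_j(\bar\varepsilon_{j+1})-u_{j+1}(\bar\varepsilon_{j+1})\|\le2^{1-j}$. The variation of $u$ is therefore at most $\sum_j2^{2-j}<\infty$. □

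REMARK 4.1 When $L\equiv\infty$, condition (a) says that the path has finite length near $0$. Consider any continuous convergent path that violates it. The quadratic scheme supplied by the theorem is nonnegative, strongly convex and has optimal value $0$. With $\bar f\equiv0$, it satisfies every hypothesis of [1, Theorem 4.2] except the path condition (25) of that paper, and the conclusion fails. At the other extreme, when $\kappa$ is bounded, (a) only asks that $x(\varepsilon)$ converge.

EXAMPLE 4.2 *A spiral.* In $\mathbb R^2$, let $x(\varepsilon)=\varepsilon^\alpha(\cos(1/\varepsilon),\sin(1/\varepsilon))$ and $\kappa(\varepsilon)=\varepsilon^{-b}$, where $0<\varepsilon\le1$, $0<\alpha\le1$ and $b\ge0$. This path has infinite length. If $b<2\alpha$, then (20) holds with $u\equiv0$. If $b\ge2\alpha$, then (20) forces $\|x(\varepsilon)-u(\varepsilon)\|=o(\varepsilon^\alpha)$. The increments of $u$ along $\varepsilon=1/(\pi j)$ are then eventually at least $(\pi j)^{-\alpha}$, so $u$ has infinite variation. Convergence is thus guaranteed exactly when $b<2\alpha$. □

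**5. Extension: maximal monotone operators** Replace the inclusion in (1) by $g^k\in\rho_kA_k(y^k)$, where $A_k$ is maximal monotone. We call $(A_k)$ *admissible* if $0\in A_k(p^k)$ and
$$\langle\gamma,x-p^k\rangle\ge\omega_k\|x-p^k\|^2,\qquad\|\gamma\|\le L_k\|x-p^k\|\qquad\text{whenever }\gamma\in A_k(x). \tag{22}$$
The second inequality is void if $L_k=\infty$. Admissible parametric schemes are defined in the same way. The role of the quadratics is played by the affine operators $B_k(x-p^k)$, where $B_k$ is bounded and linear, $B_k-\omega_kI$ is monotone, and $\|B_k\|\le L_k$. Define
$$N'(m,n)=\inf_{p=u+v+t}\Big\{\operatorname{Var}(u)+\max_k\|p^k-u^k\|+\Big(\sum_k\|v^k\|^2\Big)^{1/2}+\sum_kw_k\|t^k\|\Big\}, \tag{23}$$
where $k$ ranges over $\{m,\dots,n\}$.

THEOREM 5.1 *For admissible operators, with affine operators in place of quadratics:*

*(i) Theorem 3.1 holds with $N'$ in place of $N$.*

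*(ii) Theorem 4.1 holds with (20) replaced by $\|x(\varepsilon)-u(\varepsilon)\|\le\vartheta(\varepsilon)\,\kappa(\varepsilon)^{-1}$.*

PROOF. (i) *Upper bound.* Here $C$ denotes constants depending only on $M$. Lemma 2.1 still applies, and with (22) it gives
$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\frac{2\lambda_k\omega_k}{M}\|y^k-p^k\|^2-\frac{\|s^k\|^2}{M}+2\|s^k\|\|p^k-u\|.$$
Taking $u=p^k$ yields $\|s^k\|\le\sqrt M\|x^k-p^k\|$, hence $\|y^k-p^k\|\le C\|x^k-p^k\|$. If $L_k<\infty$, we also have $\|s^k\|\le M\lambda_kL_k\|y^k-p^k\|$. In all cases, $\|s^k\|\le Cw_k\|x^k-p^k\|$.

Take a decomposition as in (23) on $\{m_j,\dots,m_{j+1}\}$. Put $P=\max_k\|p^k-u^k\|$ and $\varphi_k=\|x^k-u^k\|$. Then
$$2\|s^k\|\|p^k-u^k\|\le\frac{\|s^k\|^2}{2M}+2M\|v^k\|^2+Cw_k\|t^k\|(\varphi_k+P).$$
Using (9) and $r_k=(1-ca_k)^{1/2}\ge1/2$, we obtain
$$\|x^{k+1}-u^k\|^2\le\big(r_k\varphi_k+Cw_k\|t^k\|\big)^2+e_k^2,\qquad e_k^2=C\big(\|v^k\|^2+a_kP^2+Pw_k\|t^k\|\big).$$
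Lemma 2.3 applies with $\zeta_k=\|u^{k+1}-u^k\|+Cw_k\|t^k\|$. By (11), both $(\sum e_k^2)^{1/2}$ and $\sum\zeta_k$ are at most $C$ times the cost in (23). We conclude as in Theorem 3.1(i).

*Lower bound.* In (12), now let $S_k=I-(I+G_k)^{-1}$, where $G_k$ ranges over the monotone linear operators of norm at most $d_k$. This class is invariant under orthogonal conjugation, and $\|I-S_k\|\le1$. In (13), replace $\sum d_k\|v^k\|^2$ by $\sum\|v^k\|^2$. We claim that Lemma 3.1 remains true.

Step 1 is unchanged. In Step 2, take $(\eta^k)$ as the second test sequence. This gives (14) with $b_k=\|\eta^k\|^2\le\|\eta^k\|$, so the vectors $\theta^k$ again satisfy (15). Consequently,
$$\langle\Delta^k,\theta^k\rangle=2b_k-\|\Delta^k\|^2/2\ge0,\qquad\|\Delta^k\|\le\sqrt2\,d_k\le d_k\|\theta^k\|.$$
On a plane containing $\theta^k$ and $\Delta^k$, let $G_k^*$ be the nonnegative multiple of a rotation that maps $\theta^k$ to $\Delta^k$. Extend it by $0$ on the orthogonal complement. The two inequalities above show that $G_k$ is monotone and $\|G_k\|\le d_k$. Since $(I+G_k^*)\theta^k=\theta^{k+1}$, we have $S_k^*\theta^{k+1}=\Delta^k$. Identity (16) follows, and with it the claim.

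In the proof of Proposition 3.1, now take $\lambda_kB_k=a_kI+(1+a_k)G_k$. This operator is admissible, because $\|\lambda_kB_k\|\le a_k+2d_k=w_k$. It satisfies $I+\lambda_kB_k=(1+a_k)(I-S_k)^{-1}$, so the argument is unchanged up to (17). By (17), we can write $p^k-\hat u^k=\hat v^k+\hat t^k$ on $J$, with $\|\hat v^k\|\le\|v^k\|$ and $\|\hat t^k\|\le\min\{18D,\|t^k\|\}$. Then
$$\sum_Jw_k\|\hat t^k\|\le18D+2\sum_Jd_k\|t^k\|.$$
Thus $N'(m,n)$ is at most an absolute constant times $D$. Applying this on successive blocks proves the lower bound.

(ii) For sufficiency, take $u^k=u(\varepsilon_k)$, $v=0$ and $t=p-u$ in (23). Then $w_k\|t^k\|\le\vartheta(\varepsilon_k)a_k$, so $N'(m_j,m_{j+1})\to0$.

For necessity, repeat Steps 1 and 2 of the proof of Theorem 4.1 with $N'$, requiring in addition that $\ell\ge\max_i\kappa_i^2$. The minimum over a cluster is at most the average, so
$$\|X_i-U_i\|\le\ell^{-1/2}\Big(\sum_k\|v^k\|^2\Big)^{1/2}+\ell^{-1}\sum_{k\text{ in cluster }i}\|t^k\|.$$
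The second inequality in (21) therefore becomes $\sum_i\mu_i\kappa_i\|X_i-U_i\|\le\chi$. This sum is again convex in $U$ and linear in $\mu$. Steps 3 and 4 now apply with $\kappa^{-1}$ in place of $\kappa^{-1/2}$. □

REMARK 5.1 If $L_k\equiv\infty$, then $N'=N$, so functions and operators impose the same condition on the path. With finite condition numbers the conditions differ. For the spiral of Example 4.2, the threshold for operators is $b<\alpha$. When $\alpha\le b<2\alpha$, every monotone slow parametrization succeeds for every admissible convex scheme, whereas some monotone slow parametrization fails for a scheme of strongly monotone affine operators with the same path and constants.
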